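# When Tyler's Iteration Undoes Nonlinear Shrinkage: A Phase Transition for the R-NL Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The R-NL estimator of Hediger, Näf and Wolf reweights the observations by maximizing Tyler's likelihood with the eigenvalues fixed by nonlinear shrinkage. We ask whether this step leaves Gaussian data alone. For large concentration ratios $p/n$, the answer is decided by the single number $\beta=\operatorname{Tr}(\mathbf H)\operatorname{Tr}(\mathbf H^3)/\operatorname{Tr}(\mathbf H^2)^2-1$, where $\mathbf H$ is the dispersion matrix. If $\beta\le1$, the reweighting is negligible. If $\beta>1$, the rescaled weights at every local optimum follow a semicircle law of variance $\beta^2-1$, and R-NL overstates the variances in the span of the data by the factor $\beta^2$. It is then worse than nonlinear shrinkage, and for $\beta\ge\sqrt2$ it is worse than the identity matrix.

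## 1 Introduction

A robust estimator of scatter is usually a weighted sample covariance matrix. For elliptical data, the job of the weights is to cancel the radial variables. Gaussian data need no such correction, so in high dimensions their weights should be nearly equal.

This has been confirmed for many estimators. Zhang et al. (2016) prove it for the estimator of Tyler (1987). Couillet and McKay (2014), Goes et al. (2020) and Romanov et al. (2023) treat versions with linear shrinkage, which allow $p>n$. For $p<n$, Karamikabir and Arashi (2026) use the resulting equivalence with the Gaussian case to justify nonlinear shrinkage of Tyler's estimator. Also for $p<n$, Elmerraji et al. (2026) show that iterating Tyler's map increases the squared Frobenius risk relative to a single step, although only by a bounded amount.

The R-NL estimator of Hediger et al. (2023) puts nonlinear shrinkage *inside* the iteration. It has three steps:

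1. Shrink the eigenvalues of the normalized sample by the quadratic-inverse shrinkage (QIS) method of Ledoit and Wolf (2022).
2. Maximize Tyler's likelihood over the eigenvectors, keeping these eigenvalues fixed.
3. Shrink the reweighted sample covariance matrix.

The iteration in the second step is also a limiting case of an algorithm of Breloy et al. (2019). R-NL performs very well in the simulations of Hediger et al. (2023), where $p/n\le4/3$. The results above do not apply to it, since it optimizes a nonconvex function over the orthogonal group.

We show that its weights need not concentrate. When $p/n$ is large, nonlinear shrinkage makes all positive sample eigenvalues much smaller, but it can make their *ratios* larger. Tyler's likelihood then reweights the observations until the sample displays these larger ratios. The last step reads the additional spread as structure in the population.

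Section 1.1 summarizes the results, and Section 2 illustrates the mechanism. Section 3 contains the theorems and their proofs. Section 4 compares losses and evaluates the threshold for several dispersion matrices.

### 1.1 Contributions

We let $n\to\infty$ at a fixed concentration ratio and then let that ratio grow. Theorem 1 finds the law of the R-NL weights in this limit. It covers all local optima simultaneously, including the global optimum that defines the estimator. It also covers the iteration, after an arbitrarily small fixed perturbation of its starting value. Theorem 2 identifies the estimator itself, and Corollary 1 bounds its excess loss. The theorems concern the data-driven QIS formula and allow its default bandwidth. We know of no earlier high-dimensional limit for R-NL.

After rescaling, the iteration becomes the lift-and-projection method of Chen and Chu (1996) for a least-squares inverse eigenvalue problem. We study it with known tools from free probability: the semicircular convolution and its transition kernels (Biane, 1997, 1998), their relation to difference quotients (Voiculescu, 2000), and free entropy (Voiculescu, 1993). The new ingredient is Lemma 4, which uses entropy to show that all local optima have the same limit. Shrinkage for diverging $p/n$ has been studied in spiked models, without reweighting, by Donoho and Feldman (2022).

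**Table 1: Notation**

| Symbol | Description |
|---|---|
| $c=p/n$ | concentration ratio |
| $\tau_j$, $m_k$ | eigenvalues of $\mathbf H$, and $\operatorname{Tr}(\mathbf H^k)/p$ |
| $\varepsilon=\sqrt{m_2/c}$ | relative spread of the positive sample eigenvalues |
| $h$, $\eta=h/\varepsilon$ | QIS bandwidth, and its rescaled version |
| $\operatorname{sc}(v)$ | centered semicircle law of variance $v$; a point mass if $v=0$ |
| $G_\mu(z)$ | Cauchy transform $\int(z-y)^{-1}\mu(dy)$ |
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | operator norm and Frobenius norm |
| $C$ | a constant that does not depend on $n$ or $p$ |

## 2 Motivational Example

Given unit vectors $\mathbf Z_1,\dots,\mathbf Z_n\in\mathbb R^p$ with $p>n$ and a positive diagonal matrix $\boldsymbol\Lambda_0$, the second step of R-NL minimizes

$$
f(\mathbf A)=\frac1n\sum_{t=1}^n\ln(\mathbf Z_t^\top\mathbf A\mathbf Z_t)\quad\text{over}\quad\mathcal A=\{\mathbf U\boldsymbol\Lambda_0^{-1}\mathbf U^\top:\mathbf U\text{ orthogonal}\}.\tag{1}
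$$

Observation $t$ then receives the weight $w_t=1/(\mathbf Z_t^\top\mathbf A\mathbf Z_t)$.

Suppose that the $\mathbf Z_t$ are orthonormal, and prescribe a spectrum whose $n$ largest elements are $\delta_1<\dots<\delta_n$. Hadamard's inequality and eigenvalue interlacing give $nf\ge-\sum_i\ln\delta_i$. Equality holds whenever the observations are the eigenvectors belonging to $\delta_1,\dots,\delta_n$, in any order. There are thus $n!$ global minimizers, and at each of them the weights are a permutation of the prescribed eigenvalues.

In particular, (1) can have many solutions. The uniqueness argument of Hediger et al. (2023, Section 3.2) compares eigenbases of one weighted covariance matrix, whereas different solutions produce different such matrices. We do not assume uniqueness.

Random observations with $p\gg n$ are only nearly orthonormal, and their Gram matrix has a spread of its own. This suggests that unequal weights appear when the prescribed spread exceeds the one already present. We will see that $\beta$ is the ratio of the two spreads.

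## 3 Methodology

We observe $n$ i.i.d. vectors from an elliptical distribution with known center zero and dispersion matrix $\mathbf H$. Let $\mathbf Z_t$ be the observations scaled to unit length, and let $\mathbf Z$ be the $n\times p$ matrix with rows $\mathbf Z_t^\top$.

**Assumption 1.** $\operatorname{Tr}\mathbf H=p$ and $1/K\le\tau_j\le K$ for a constant $K$. As $p\to\infty$, the moments $m_2$ and $m_3$ converge, with $\lim m_2>1$.

Define

$$
\beta=\lim\frac{m_3}{m_2^2}-1,\qquad\sigma_*=\max(1,\beta).
$$

We have $\beta>0$, because $m_3-m_2^2=p^{-1}\sum_j\tau_j(\tau_j-m_2)^2\ge(m_2-1)/K$.

### 3.1 The Estimator and the Limit

For positive weights $\mathbf w$, put $\mathbf W=\operatorname{diag}(\mathbf w)$ and $F(\mathbf w)=\sum_tw_t\mathbf Z_t\mathbf Z_t^\top$. Let $\lambda_1\le\dots\le\lambda_n$ be the positive eigenvalues of $F(\mathbf w)$, with orthonormal eigenvectors $\mathbf v_i$. We use the coordinates

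$$
w_t=1+\varepsilon x_t,\qquad\lambda_i=1+\varepsilon y_i,\qquad\mathbf N_{\mathbf x}=\varepsilon^{-1}\big(\mathbf W^{1/2}\mathbf Z\mathbf Z^\top\mathbf W^{1/2}-\mathbf I\big).
$$

The $n\times n$ matrix $\mathbf N_{\mathbf x}$ has eigenvalues $y_i$. Its orthonormal eigenvectors $\mathbf u_i=(u_{ti})_t$ are given by $\sqrt{\lambda_i}\,u_{ti}=\sqrt{w_t}\,\mathbf v_i^\top\mathbf Z_t$. Write $G_{\mathbf x}(z)=n^{-1}\sum_i(z-y_i)^{-1}$.

Applied to $cF(\mathbf w)$, QIS keeps the eigenvectors. Up to a common factor, it assigns the value $d_i$ to $\mathbf v_i$ and the value $d_0$ to the null space. In our coordinates, the formula of Ledoit and Wolf (2022) for $p>n$ reads

$$
d_i=\frac{m_2}{\lambda_i\,|G_{\mathbf x}(y_i+\mathrm i\lambda_i\eta)|^2},\qquad d_0=\frac{c}{c-1}\Big(\frac1n\sum_i\lambda_i^{-1}\Big)^{-1}.\tag{2}
$$

The unknown $m_2$ enters only through the change of coordinates. Let $\hat{\mathbf H}(\mathbf w)$ be the resulting matrix, scaled to have trace $p$.

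**Assumption 2.** When $p/n$ converges, $h\asymp n^{-\alpha}$ for a fixed $\alpha\in(0,3/8)$.

The default bandwidth has $\alpha=0.35$.

The matrix $\boldsymbol\Lambda_0$ consists of the values (2) for $\mathbf w=\mathbf 1$, in increasing order. Its scale does not affect the estimator, and we divide it by $m_2$. The R-NL estimator is $\hat{\mathbf H}(\mathbf w)$, where $\mathbf w$ comes from a minimizer of (1). One step of the R-NL iteration takes an increasingly ordered eigenbasis $\mathbf V$ of $F(\mathbf w)$ and returns

$$
w_t^+=1/(\mathbf Z_t^\top\mathbf V\boldsymbol\Lambda_0^{-1}\mathbf V^\top\mathbf Z_t).\tag{3}
$$

Hediger et al. (2023, Section 3.1) start from $\mathbf w=\mathbf 1$.

We say that $\xi\to0$ *in the wide limit* if, for every $\delta>0$,

$$
\lim_{c_\infty\to\infty}\ \limsup_{n\to\infty,\ p/n\to c_\infty}\mathbb P(|\xi|>\delta)=0.
$$

For probability measures, we apply this definition to the Wasserstein distance. A strict inequality between wide limits therefore holds under the usual proportional asymptotics, at every sufficiently large fixed concentration ratio.

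The law of $\mathbf Z$ does not depend on the radial distribution, and the procedure is rotation-equivariant. We may thus take $\mathbf H$ diagonal and the data matrix equal to $\mathbf X\mathbf H^{1/2}$, where $\mathbf X$ has independent standard Gaussian columns $\boldsymbol\xi_j\in\mathbb R^n$. Put

$$
\boldsymbol\Gamma=\frac1p\mathbf X\mathbf H\mathbf X^\top=\mathbf I+\varepsilon\mathbf S,\qquad\mathbf S=\sum_jb_j(\boldsymbol\xi_j\boldsymbol\xi_j^\top-\mathbf I),\qquad b_j=\frac{\tau_j}{\sqrt{npm_2}}.
$$

Then $\mathbf Z\mathbf Z^\top$ is $\boldsymbol\Gamma$ rescaled to unit diagonal. Bernstein's inequality and a net of the unit sphere show that, with probability tending to one,

$$
\Big\|\frac{\mathbf X\mathbf H^k\mathbf X^\top}{pm_k}-\mathbf I\Big\|\le C\varepsilon\quad(k=1,2),\qquad\max_t|S_{tt}|\le C\sqrt{\frac{\ln n}{n}}.\tag{4}
$$

The first bound also holds in expectation.

### 3.2 The First Shrinkage Step

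Let $y_i^0$ be the eigenvalues of $\mathbf N_{\mathbf 0}$. The following lemma shows that shrinkage multiplies their relative spread by $\beta$. It amounts to an expansion of the oracle formula of Ledoit and Péché (2011).

**Lemma 1.** *Let $p/n$ converge to a sufficiently large constant. With probability tending to one, the values (2) for $\mathbf w=\mathbf 1$ satisfy*

$$
\max_{1\le i\le n}\Big|\frac{d_i}{m_2}-1-\varepsilon\Big(\frac{m_3}{m_2^2}-1\Big)y_i^0\Big|\le C\varepsilon^2,
$$

*where $C$ depends only on $K$.*

*Proof.* Put $s_j=nb_j=\varepsilon\tau_j/m_2$ and $\omega_j=nb_j^2$. Then $\sum_j\omega_j=1$ and $\sum_j\omega_js_j=\varepsilon m_3/m_2^2$. The Marchenko–Pastur approximation $G_*$ to the empirical Cauchy transform of $\mathbf S$ solves $z=\mathcal Z(G_*(z))$, where

$$
\mathcal Z(g)=\frac1g+\sum_j\frac{\omega_jg}{1-s_jg}.
$$

The nonreal $g$ for which $\mathcal Z(g)$ is real, together with the real critical points of $\mathcal Z$, are exactly the solutions of

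$$
|g|^{-2}=\sum_j\omega_j|1-s_jg|^{-2}.\tag{5}
$$

Writing (5) as $\sum_j\omega_j|1/g-s_j|^{-2}=1$ shows that $|g|=1+O(\varepsilon)$. By the implicit function theorem, the solutions form a smooth curve that is $C^1$-close to the unit circle. Near this circle, $\mathcal Z(g)=g+1/g+O(\varepsilon)$, and likewise for derivatives. Hence there are exactly two real critical points. They are nondegenerate, close to $\pm1$, and far from the poles $1/s_j$.

The limiting spectrum is therefore a single interval (Knowles and Yin, 2017, Lemma 2.6), on which $G_*$ satisfies (5). Its density $-\operatorname{Im}G_*/\pi$ is small only when $G_*$ is near a critical point, that is, near an edge. Thus the edges and the bulk are regular in the sense of their Definition 2.7. Local inversion of $\mathcal Z$ also shows that $G_*$ is uniformly Hölder continuous up to this interval.

Under these conditions, the averaged local law and eigenvalue rigidity (Knowles and Yin, 2017, Section 3) give two facts. All eigenvalues of $\mathbf S$ are within $o_P(1)$ of the interval. Moreover, the empirical Cauchy transform of $\mathbf S$ is $G_*+o_P(1)$, uniformly for $|\operatorname{Re}z|\le C$ and $\eta/2\le\operatorname{Im}z\le2\eta$.

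By (4), $\|\mathbf N_{\mathbf 0}-\mathbf S\|=o_P(\eta)$. Moving each eigenvalue by $o(\eta)$ changes a Cauchy transform $G$ in this region by $o(|\operatorname{Im}G|)$. Both facts therefore also hold for $\mathbf N_{\mathbf 0}$.

Finally, on the interval we have $y=\mathcal Z(G_*(y))=2\operatorname{Re}G_*(y)+O(\varepsilon)$. Expanding (5) gives

$$
|G_*(y)|^{-2}=1+\varepsilon\frac{m_3}{m_2^2}\,y+O(\varepsilon^2).
$$

Insert this in (2) and divide by $\lambda_i=1+\varepsilon y_i^0$. ∎

We now replace the iterated limit by a single one. If a claim about the wide limit fails, it fails along a sequence with $c\to\infty$ in which $n$ may be taken as large as we please relative to $c$. It thus suffices to consider sequences along which

$$
\varepsilon\to0,\qquad\eta\to0,\qquad n^{3/8}\eta\to\infty,\tag{6}
$$

and the bound of Lemma 1 holds with probability tending to one. We work along such a sequence from now on. After passing to a subsequence, (4) and the bound of Lemma 1 hold eventually, almost surely.

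Since $d_0\to1<\lim m_2$, the $n$ largest elements $\delta_1\le\dots\le\delta_n$ of $\boldsymbol\Lambda_0$ are the sorted values $d_i/m_2$. Sorting does not increase distances in the maximum norm, so

$$
a_i:=1/\delta_i=1-\varepsilon\theta_i,\qquad\theta_1\le\dots\le\theta_n,\qquad\max_i|\theta_i-\beta y_i^0|\to0.\tag{7}
$$

### 3.3 Reweighted Gram Matrices

The weights depend on the data, so we need a description of $\mathbf N_{\mathbf x}$ that is uniform in $\mathbf x$.

For a compactly supported law $\rho$, let $\mu=\rho\boxplus\operatorname{sc}(1)$ be its free convolution with the standard semicircle law. This law is characterized by $G_\mu(z)=G_\rho(z-G_\mu(z))$. It has compact support and a bounded density (Biane, 1997). Define probability measures $\pi_x$ by

$$
G_{\pi_x}(z)=\frac1{z-G_\mu(z)-x}.\tag{8}
$$

They depend continuously on $x$, have uniformly bounded supports for bounded $x$, and satisfy $\int\pi_x\,\rho(dx)=\mu$. We write $\pi_x(\phi)=\int\phi\,d\pi_x$.

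For $|y|<2\sigma$, let $g_\sigma(y)=(y-\mathrm i\sqrt{4\sigma^2-y^2})/(2\sigma^2)$. This is the boundary value of the Cauchy transform of $\operatorname{sc}(\sigma^2)$, and it has modulus $1/\sigma$.

**Lemma 2.** *Along a subsequence, the following holds almost surely. Let $\mathbf x$ be any uniformly bounded sequence of vectors, possibly data-dependent, whose empirical laws converge to $\rho$ along a further subsequence. Then, along that subsequence:*

*(i) $n^{-1}\sum_t|\phi(\mathbf N_{\mathbf x})_{tt}-\pi_{x_t}(\phi)|\to0$ for every continuous $\phi$. In particular, the empirical law of the $y_i$ tends to $\mu$.*

*(ii) If $\rho=\operatorname{sc}(\sigma^2-1)$ with $\sigma\ge1$, then $G_{\mathbf x}(\cdot+\mathrm i\eta)\to g_\sigma$ in Lebesgue measure on $(-2\sigma,2\sigma)$.*

*Proof.* Absorbing the factors $1/\Gamma_{tt}$ into the weights changes $\mathbf x$ uniformly by $o(1)$. We may therefore replace $\mathbf Z\mathbf Z^\top$ by $\boldsymbol\Gamma$. With $\boldsymbol\zeta_j=\mathbf W^{1/2}\boldsymbol\xi_j$, this gives

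$$
\mathbf N=\operatorname{diag}(\mathbf x)+\sum_jb_j(\boldsymbol\zeta_j\boldsymbol\zeta_j^\top-\mathbf W).
$$

*Step 1: an equation for deterministic $\mathbf x$.* Put $\mathbf R=(z-\mathbf N)^{-1}$, $\mathbf Q=n\sum_jb_j^2\boldsymbol\zeta_j\boldsymbol\zeta_j^\top$ and $q=\operatorname{Tr}(\mathbf Q\mathbf R)/n$. By (4), $\mathbb E\|\mathbf Q-\mathbf I\|\to0$. Gaussian integration by parts gives

$$
\mathbb E[\zeta_{jt}(\mathbf R\boldsymbol\zeta_j)_t]=w_t\,\mathbb E\big[R_{tt}+b_jR_{tt}\,\boldsymbol\zeta_j^\top\mathbf R\boldsymbol\zeta_j+b_j(\mathbf R\boldsymbol\zeta_j)_t^2\big].
$$

Inserting this in $(z-\mathbf N)\mathbf R=\mathbf I$ yields

$$
(z-x_t)\,\mathbb ER_{tt}=1+w_t\,\mathbb E[qR_{tt}]+\frac{w_t}n\,\mathbb E(\mathbf R\mathbf Q\mathbf R)_{tt}.
$$

The differentials with respect to $\mathbf X$ satisfy

$$
\|d\mathbf N\|_F\le\frac{C\|\mathbf X\|}{\sqrt{np}}\|d\mathbf X\|_F,\qquad\|d\mathbf Q\|_F\le\frac{C\|\mathbf X\|}{p}\|d\mathbf X\|_F.\tag{9}
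$$

Also $\|\mathbf Q\|\le C\|\mathbf X\|^2/p$ and $\mathbb E\|\mathbf X\|^k\le C_kp^{k/2}$. For $\operatorname{Im}z\ge\eta$, the Gaussian Poincaré inequality therefore bounds the variance of $R_{tt}$ by $C/(n\eta^4)$. It bounds the variances of $q$ and $G_{\mathbf x}$ by $C/(n^2\eta^4)$. Writing $\bar q=\mathbb Eq$ and $\bar G=\mathbb EG_{\mathbf x}$, we obtain, uniformly in $t$ and $z$,

$$
(z-x_t-w_t\bar q)\,\mathbb ER_{tt}=1+O\big(n^{-3/2}\eta^{-4}+n^{-1}\eta^{-2}\big)=1+o(1).\tag{10}
$$

*Step 2: expectations away from the real axis.* Fix $z$ with $\operatorname{Im}z\ge2$. Then $\bar q-\bar G\to0$, so every limit point of $\bar G$ solves $g=G_\rho(z-g)$. The right side is a contraction of the closed lower half-plane. Thus $\bar G\to G_\mu(z)$, and (10) gives $\max_t|\mathbb ER_{tt}-G_{\pi_{x_t}}(z)|\to0$.

*Step 3: expectations near the real axis.* Let $\rho=\operatorname{sc}(\sigma^2-1)$ and $z=y+\mathrm i\eta$. The difference $\bar q-\bar G$ is the Cauchy transform of a signed measure of total variation at most $\mathbb E\|\mathbf Q-\mathbf I\|$. Its imaginary part thus tends to zero in $L^1(dy)$. Its real part tends to zero in measure, by the weak $(1,1)$ inequality for the Hilbert transform. Arguing along subsequences, we may assume that both converge almost everywhere.

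Put $k_n=-\operatorname{Im}\bar G/\pi$, and let $k$ be the density of $\operatorname{sc}(\sigma^2)$. Equation (10) implies $|\bar G|\,|\operatorname{Im}\bar q|\le2$. Hence $k_n$ is at most a constant plus a function that tends to zero in $L^1$.

Fix $y$ at which $\bar q-\bar G\to0$, and suppose that $k_n(y)$ stays away from zero along a subsequence. Then $\bar G$ is bounded along it, and by (10) each limit point is a nonreal solution of $g=G_\rho(y-g)$. For our $\rho$, this equation gives $y=1/g+\sigma^2g$. It follows that $|y|<2\sigma$ and $g=g_\sigma(y)$.

Consequently, $\limsup k_n\le k$ almost everywhere. The $k_n$ are tight probability densities, so $\int(k_n-k)_+\to0$, and hence $k_n\to k$ in $L^1$. Since $k>0$ on $(-2\sigma,2\sigma)$, the preceding paragraph now gives $\bar G\to g_\sigma$ in measure on this interval.

*Step 4: uniformity.* For fixed $B$ and fixed $z$ with $\operatorname{Im}z\ge2$, let $\Delta_{\mathbf x}$ be either of

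$$
\frac1n\sum_t|R_{tt}(z)-\mathbb ER_{tt}(z)|,\qquad\int_{-B}^B|G_{\mathbf x}-\bar G|(y+\mathrm i\eta)\,dy.
$$

The variance bounds give $\mathbb E\Delta_{\mathbf x}\to0$, uniformly for $\mathbf x\in[-L,L]^n$. Both quantities are $C/(\eta\sqrt n)$-Lipschitz functions of $\mathbf N$ in Frobenius norm. For the second, this follows from the Hoffman–Wielandt inequality and the bound

$$
\int\Big|\frac1{y+\mathrm i\eta-a}-\frac1{y+\mathrm i\eta-a'}\Big|\,dy\le\frac{\pi|a-a'|}{\eta}.
$$

By (9), $\Delta_{\mathbf x}$ is then $C/(n\eta)$-Lipschitz in $\mathbf X$ on the convex set $\mathcal X=\{\|\mathbf X\|\le3\sqrt p\}$, whose probability tends to one. A Lipschitz extension from $\mathcal X$ has median $o(1)$. Gaussian concentration gives, for large $n$,

$$
\mathbb P(\mathbf X\in\mathcal X,\ \Delta_{\mathbf x}>\delta)\le\exp(-\delta^2n^2\eta^2/C).
$$

A grid of mesh $1/n$ in $[-L,L]^n$ has $e^{O(n\ln n)}$ points, while $n^2\eta^2\gg n^{5/4}$. On $\mathcal X$, rounding $\mathbf x$ to the grid changes $\Delta_{\mathbf x}$ by $O(1/(n\eta^2))$. Thus $\sup_{\mathbf x}\Delta_{\mathbf x}\to0$ in probability.

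Along a subsequence, this convergence is almost sure for all integers $L,B$ and all rational $z$ with $\operatorname{Im}z\ge2$. Step 3 then gives (ii). Step 2 gives (i), because the corresponding functions $y\mapsto1/(z-y)$ span a dense subspace of the continuous functions on any compact interval. ∎

We fix an outcome for which (4), (7) and Lemma 2 hold. The remaining arguments are deterministic.

### 3.4 The Law of the Weights

By (7) and Lemma 2 with $\mathbf x=\mathbf 0$, the empirical law of the $\theta_i$ tends to $\nu=\operatorname{sc}(\beta^2)$. Given $\rho$, let $T$ be the quantile function of $\nu$ composed with the distribution function of $\mu$. It is bounded, continuous and nondecreasing, and it maps $\mu$ to $\nu$. Define

$$
\Psi(x)=\pi_x(T),\qquad D(\rho)=\int(T(y)-y)^2\,\mu(dy).
$$

**Lemma 3.** *The output $w_t^+=1+\varepsilon x_t^+$ of (3) satisfies $\max_t|x_t^+|\le C$, whatever the input. If the input $\mathbf x$ is bounded and its empirical law tends to $\rho$, then*

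$$
\frac1n\sum_i|\theta_i-T(y_i)|\to0,\qquad\frac1n\sum_t|x_t^+-\Psi(x_t)|\to0,\qquad\frac1n\sum_i(\theta_i-y_i)^2\to D(\rho).
$$

*Proof.* Each $\mathbf Z_t$ is a unit vector in the span of the $\mathbf v_i$. Hence $1/w_t^+=1-\varepsilon\sum_i\theta_i(\mathbf v_i^\top\mathbf Z_t)^2$, which proves the bound. For bounded $\mathbf x$, we have $(\mathbf v_i^\top\mathbf Z_t)^2=(1+O(\varepsilon))u_{ti}^2$. Therefore

$$
x_t^+=\Theta_{tt}+O(\varepsilon),\qquad\boldsymbol\Theta=\sum_i\theta_i\mathbf u_i\mathbf u_i^\top.\tag{11}
$$

The sequences $\theta_i$ and $T(y_i)$ are bounded and nondecreasing, and both have limiting law $\nu$. This proves the first limit, and the third follows. The second follows from the first, (11) and Lemma 2(i). ∎

Write $\partial\phi(y,y')=(\phi(y)-\phi(y'))/(y-y')$. On the diagonal we use the derivative for smooth test functions, and we set $\partial T=0$. Define

$$
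J(x,x')=\iint\partial T\,d\pi_x\,d\pi_{x'},\qquad\sigma^2=\int y^2d\mu=1+\int x^2d\rho,\qquad e=\int x\,(x-\Psi(x))\,d\rho.
$$

We also use the free entropy $\chi(\mu)=\iint\ln|y-y'|\,d\mu\,d\mu$. Among laws with second moment $\sigma^2$, it is maximized by $\operatorname{sc}(\sigma^2)$, with value $\ln\sigma-1/4$ (Voiculescu, 1993; Hiai and Petz, 2000, Chapter 5).

**Lemma 4.** *For every compactly supported $\rho$:*

*(i) $\partial\Psi(x,x')\ge J(x,x')$ whenever $x\ne x'$;*

*(ii) $\iint\ln J\,d\rho\,d\rho\ge\ln(\beta/\sigma)$;*

*(iii) $0\le D(\rho)-(\sigma-\beta)^2\le2e-2(\sigma-\beta)(\sigma-1/\sigma)$;*

*(iv) if $D(\rho)\le(\sigma_*-\beta)^2$, then $\rho=\operatorname{sc}(\sigma_*^2-1)$.*

*Proof.* For $\phi(y)=1/(z-y)$, we have $\partial\phi(y,y')=\phi(y)\phi(y')$. For such $\phi$, (8) gives

$$
\pi_x(\phi)-\pi_{x'}(\phi)=(x-x')\iint\partial\phi\,d\pi_x\,d\pi_{x'},
$$

$$
\iint(y-x)\phi(y)\,\pi_x(dy)\,\rho(dx)=\iint\partial\phi\,d\mu\,d\mu.
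$$

Both sides of the second identity equal $G_\mu(z)^2$. Expanding in $1/z$ extends the identities to polynomials, and approximation extends them to $C^1$ functions.

Apply them to mollifications of $T$. These converge uniformly to $T$ and have nonnegative difference quotients. Fatou's lemma gives (i), and also

$$
\iint(y-x)T(y)\,\pi_x(dy)\,\rho(dx)\ge\iint J\,d\rho\,d\rho.\tag{12}
$$

Since $\mu$ and $\nu$ have compact supports and bounded densities, $\ln\partial T$ is integrable for $\mu\otimes\mu$. Jensen's inequality gives

$$
\iint\ln J\,d\rho\,d\rho\ge\iint\ln\partial T\,d\mu\,d\mu=\chi(\nu)-\chi(\mu)\ge\ln(\beta/\sigma),
$$

which is (ii).

By Jensen's inequality again, the right side of (12) is at least $\beta/\sigma$. Since $\int x\Psi\,d\rho=\sigma^2-1-e$, we obtain

$$
\sigma^2-1-e+\beta/\sigma\le\int yT(y)\,\mu(dy)\le\sigma\beta.
$$

The upper bound is the Cauchy–Schwarz inequality. Substituting both bounds in $D(\rho)=\beta^2+\sigma^2-2\int yT\,d\mu$ proves (iii).

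For (iv), first let $\beta\le1$. Then (iii) gives $\sigma-\beta\le1-\beta$, so $\sigma=1$ and $\rho$ is the point mass at zero. If $\beta>1$, then $D(\rho)=0$, so $\rho\boxplus\operatorname{sc}(1)=\operatorname{sc}(\beta^2)$. Subtracting free cumulants gives $\rho=\operatorname{sc}(\beta^2-1)$. ∎

At a fixed point we have $e=0$, so (iii) gives $\sigma\le\sigma_*$. For local minimizers, the reverse inequality will come from the following finite-sample condition.

**Lemma 5.** *Let $\mathbf A$ be a local minimizer of (1), with weights $\mathbf w$. There is an ordered eigenbasis of $F(\mathbf w)$ for which $\mathbf w^+=\mathbf w$ and, for every $t$ and every $r>0$,*

$$
\sum_{i,j=1}^n\frac{|\theta_i-\theta_j|}{|y_i-y_j|+r}\,\lambda_i\lambda_j\,u_{ti}^2u_{tj}^2\le1.\tag{13}
$$

*Proof.* Differentiate $nf$ along $e^{s\boldsymbol\Omega}\mathbf Ae^{-s\boldsymbol\Omega}$, with $\boldsymbol\Omega$ skew-symmetric. The first-order condition says that $\mathbf A$ commutes with $F(\mathbf w)$. Take a common eigenbasis, and for the moment let $a_i,\lambda_i,\mathbf v_i$ run over all $p$ eigenvalues and eigenvectors. The second-order condition is

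$$
\sum_{i,j}\Omega_{ij}^2(\lambda_i-\lambda_j)(a_j-a_i)\ge\sum_t\Big(\sum_{i,j}\Omega_{ij}(a_j-a_i)z_{ti}z_{tj}\Big)^2,\qquad z_{ti}=\sqrt{w_t}\,\mathbf v_i^\top\mathbf Z_t.
$$

Taking $\boldsymbol\Omega$ supported on one pair of indices shows that the eigenvalues of $\mathbf A$ and $F(\mathbf w)$ are oppositely ordered. Thus $\mathbf A=\mathbf V\boldsymbol\Lambda_0^{-1}\mathbf V^\top$ for an ordered eigenbasis $\mathbf V$, and $\mathbf w^+=\mathbf w$.

Now fix $t$, and let $J_t$ be the left side of (13). On the indices of the positive eigenvalues, take

$$
\Omega_{ij}=\frac{\operatorname{sign}(i-j)\,z_{ti}z_{tj}}{|\lambda_i-\lambda_j|+\varepsilon r},
$$

and set all other entries to zero. The left side of the second-order condition is at most $J_t$. The $t$-th term on its right side equals $J_t^2$. Hence $J_t\le1$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, let $\mathcal W$ be either of the following sets of weight vectors:*

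*(a) the weights of all local minimizers of (1);*

*(b) the iterates $\mathbf w^{[\ell]}$ of (3) with $\ell\ge\ell_n$, started from $w_t^{[0]}=1+\gamma\varepsilon t/n$. Here $\ell_n\to\infty$ arbitrarily slowly and $\gamma>0$ is any constant. If $\beta\le1$, then $\gamma=0$ is also allowed.*

*In the wide limit, uniformly over $\mathbf w\in\mathcal W$, the empirical law of the $(w_t-1)/\varepsilon$ tends to $\operatorname{sc}(\sigma_*^2-1)$. The empirical law of the $(\lambda_i-1)/\varepsilon$ tends to $\operatorname{sc}(\sigma_*^2)$.*

*Proof.* Select any element of $\mathcal W$ for each $n$. By Lemma 3, the corresponding vectors $\mathbf x$ are bounded. Let $\rho$ be a subsequential limit of their empirical laws. By Lemmas 4(iv) and 2(i), it suffices to show that $D(\rho)\le(\sigma_*-\beta)^2$.

(a) Lemmas 3 and 5 show that $\Psi(x)=x$ on the support of $\rho$. Thus $e=0$, and Lemma 4(i) gives $J(x,x')\le1$ for distinct points of the support.

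Since $\rho$ might have atoms, we also need this bound on the diagonal. Fix $x$ in the support. Every neighborhood of $x$ contains a positive fraction of the $x_t$. By Lemmas 2(i) and 3 and Markov's inequality, we can therefore choose $t=t_n$ such that

- $x_t\to x$,
- the measure with masses $u_{ti}^2$ at the points $y_i$ tends to $\pi_x$, and
- $\sum_iu_{ti}^2|\theta_i-T(y_i)|\to0$.

Passing to the limit in (13) and then letting $r\downarrow0$ gives $J(x,x)\le1$.

Lemma 4(ii) now yields $\sigma\ge\beta$, and hence $\sigma\ge\sigma_*$. Lemma 4(iii) forces $\sigma=\sigma_*$ and $D(\rho)=(\sigma_*-\beta)^2$.

(b) By Lemma 3, for each fixed $\ell$ the empirical law of $\mathbf x^{[\ell]}$ tends to a law $\rho_\ell$. Here $\rho_0$ is uniform on $[0,\gamma]$, and $\rho_{\ell+1}$ is the image of $\rho_\ell$ under its map $\Psi_\ell$. All these laws are supported in one bounded interval. Let $\sigma_\ell$ and $e_\ell$ be the associated quantities.

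We have $\mathbf N_{\mathbf x}=\operatorname{diag}(\mathbf x)+\mathbf N_{\mathbf 0}+O(\varepsilon)$ in operator norm, and $\mathbf N_{\mathbf 0}$ has zero diagonal. Thus (11) gives

$$
\|\boldsymbol\Theta-\mathbf N_{\mathbf x^+}\|_F^2=\|\boldsymbol\Theta-\mathbf N_{\mathbf x}\|_F^2-\sum_t(x_t^+-x_t)^2+o(n).
$$

Apply the Hoffman–Wielandt inequality on the left, and then Lemma 3, to obtain

$$
D(\rho_{\ell+1})\le D(\rho_\ell)-\int(\Psi_\ell(x)-x)^2\,\rho_\ell(dx).
$$

So $D(\rho_\ell)$ is nonincreasing, and $e_\ell\to0$.

We claim that $\limsup\sigma_\ell\ge\sigma_*$. This is immediate if $\beta\le1$. Otherwise $\gamma>0$, so $\chi(\rho_0)$ is finite. Lemma 4(i) and (ii) give, inductively,

$$
\chi(\rho_{\ell+1})-\chi(\rho_\ell)=\iint\ln\partial\Psi_\ell\,d\rho_\ell\,d\rho_\ell\ge\ln(\beta/\sigma_\ell).
$$

The entropies $\chi(\rho_\ell)$ are bounded above, which proves the claim. Now apply Lemma 4(iii) along a subsequence attaining the upper limit. It shows that this limit equals $\sigma_*$ and that $D(\rho_\ell)\downarrow(\sigma_*-\beta)^2$.

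It remains to pass from fixed $\ell$ to all later iterates. Put $\Phi(\mathbf w)=\sum_{i=1}^n(a_i\lambda_i-1-\ln(a_i\lambda_i))$. Since $\prod_i\lambda_i=\det(\mathbf Z\mathbf Z^\top)\prod_tw_t$, we have

$$
\Phi(\mathbf w)=\min_{\mathbf A\in\mathcal A}\sum_t\big(w_t\mathbf Z_t^\top\mathbf A\mathbf Z_t-\ln w_t\big)+\text{constant}.
$$

Iteration (3) minimizes this sum alternately over $\mathbf A$ and $\mathbf w$, so it never increases $\Phi$. For bounded $\mathbf x$,

$$
\frac{2\Phi(\mathbf w)}{n\varepsilon^2}=\frac1n\sum_i(\theta_i-y_i)^2+O(\varepsilon).
$$

Lemma 3 therefore gives $D(\rho)\le D(\rho_\ell)$ for every fixed $\ell$. Let $\ell\to\infty$. ∎

Thus, for $\beta>1$ and large fixed $c$, the weights have empirical variance close to $(\beta^2-1)m_2/c$, however large $n$ is. The weights that would recover the underlying Gaussian sample are $\Gamma_{tt}$, and these tend to one uniformly.

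### 3.5 The Second Shrinkage Step

Every vector in the span of the data has the form $\mathbf H^{1/2}\mathbf X^\top\mathbf u$. By (4), every unit vector $\mathbf v$ in this span satisfies

$$
\mathbf v^\top\mathbf H\mathbf v=m_2+O(\varepsilon).\tag{14}
$$

The correct eigenvalue for each $\mathbf v_i$ is therefore close to $m_2$, whatever the weights. Let $\hat\tau_i$ be the eigenvalue that $\hat{\mathbf H}(\mathbf w)$ assigns to $\mathbf v_i$, and let $\hat\tau_0$ be its eigenvalue on the orthogonal complement of the span.

**Theorem 2.** *In the setting of Theorem 1, uniformly over $\mathbf w\in\mathcal W$ in the wide limit,*

$$
\frac1n\sum_{i=1}^n\Big|\frac{\hat\tau_i}{\mathbf v_i^\top\mathbf H\mathbf v_i}-\max(1,\beta^2)\Big|\to0,\qquad\hat\tau_0=1+O(1/c).
$$

*Proof.* Select any sequence from $\mathcal W$, and write $G=G_{\mathbf x}$. The main task is to show that

$$
\frac1n\sum_i\Big||G(y_i+\mathrm i\lambda_i\eta)|^{-2}-\sigma_*^2\Big|\to0.\tag{15}
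$$

Let $P_\eta(y)=\eta/(\pi(y^2+\eta^2))$, and put

$$
k_n(y)=\frac1n\sum_iP_\eta(y-y_i)=-\frac1\pi\operatorname{Im}G(y+\mathrm i\eta).
$$

By Theorem 1 and Lemma 2(ii), there are sets $E_n\subset(-2\sigma_*,2\sigma_*)$, of asymptotically full measure in this interval, on which $G(\cdot+\mathrm i\eta)-g_{\sigma_*}\to0$ uniformly. In particular, $\int_{E_n}k_n\to1$. Hence, for $i$ outside a set $\mathcal B$ of $o(n)$ indices, $y_i$ is within $o(\eta)$ of $E_n$, uniformly in $i$.

The Cauchy transform of a probability measure satisfies

$$
|G'(z)|\le\frac{|\operatorname{Im}G(z)|}{\operatorname{Im}z}\le\frac{|G(z)|}{\operatorname{Im}z}.\tag{16}
$$

Since $\lambda_i\to1$ and $|g_{\sigma_*}|=1/\sigma_*$, the terms of (15) with $i\notin\mathcal B$ tend to zero uniformly.

For the remaining indices, (16) shows that $|G(y_i+\mathrm i\lambda_i\eta)|$ and $|G(y+\mathrm i\eta)|$ are comparable whenever $|y-y_i|\le\eta$. Take a fixed $B>2\sigma_*$ such that $[-B,B]$ contains all such $y$. Averaging against $P_\eta(y-y_i)$ gives

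$$
\frac1n\sum_{i\in\mathcal B}|G(y_i+\mathrm i\lambda_i\eta)|^{-2}\le\frac{C|\mathcal B|}n+C\int_{[-B,B]\setminus E_n}\frac{k_n(y)}{|G(y+\mathrm i\eta)|^2}\,dy.\tag{17}
$$

The integrand equals $\operatorname{Im}(1/G)/\pi$. The Nevanlinna representation gives $1/G(z)=z-\bar y-v_n\tilde G(z)$. Here $\bar y$ and $v_n$ are the mean and variance of the $y_i$, and $\tilde G$ is the Cauchy transform of a probability measure.

The integral over all of $[-B,B]$ is therefore at most $v_n+2B\eta/\pi$, which tends to $\sigma_*^2$. The integral over $E_n$ alone already tends to $\sigma_*^2$. Thus the right side of (17) tends to zero, and (15) follows.

By (2), we now have $n^{-1}\sum_i|d_i-\sigma_*^2m_2|\to0$ and $d_0\to1$. The trace normalization gives

$$
\hat\tau_0=\frac p{p-n+\sum_id_i/d_0}=1+O(1/c),\qquad\hat\tau_i=\frac{\hat\tau_0\,d_i}{d_0}.
$$

Together with (14), this proves the theorem. ∎

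## 4 Comparison of Estimators

The natural benchmark is $\tilde{\mathbf H}=\hat{\mathbf H}(\mathbf 1)$, which applies QIS to the normalized data and does not iterate. By Lemma 1, its eigenvalues on the span of the data are uniformly $m_2+o(1)$. For Gaussian data, the same proof gives this property for ordinary QIS, so the corollary below also holds with that benchmark.

**Corollary 1.** *Let $\hat{\mathbf H}=\hat{\mathbf H}(\mathbf w)$. Uniformly over $\mathbf w\in\mathcal W$ in the wide limit,*

$$
\frac1n\Big(\|\mathbf I-\mathbf H\|_F^2-\|\tilde{\mathbf H}-\mathbf H\|_F^2\Big)=(m_2-1)^2+o(1),
$$

$$
\frac1n\Big(\|\hat{\mathbf H}-\mathbf H\|_F^2-\|\tilde{\mathbf H}-\mathbf H\|_F^2\Big)\ge(\sigma_*^2-1)^2m_2^2-o(1),
$$

$$
\|\hat{\mathbf H}-\mathbf H\|\ge(\sigma_*^2-1)m_2-o(1).
$$

*In Frobenius loss, R-NL is thus worse than $\tilde{\mathbf H}$ if $\beta>1$, and worse than $\mathbf I$ if $\beta\ge\sqrt2$. In operator norm, its loss can exceed that of both by an arbitrarily large factor.*

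*Proof.* Let $\bar\tau$ be the normalized trace of $\mathbf H$ on the orthogonal complement of the data. By (14), $\bar\tau=1+O(1/c)$. Expanding in an eigenbasis of $\hat{\mathbf H}$ gives

$$
\begin{aligned}
\|\hat{\mathbf H}-\mathbf H\|_F^2-\|\mathbf I-\mathbf H\|_F^2={}&\sum_{i=1}^n\big[(\hat\tau_i-\mathbf v_i^\top\mathbf H\mathbf v_i)^2-(1-\mathbf v_i^\top\mathbf H\mathbf v_i)^2\big]\\&+(p-n)\big[(\hat\tau_0-\bar\tau)^2-(1-\bar\tau)^2\big].
\end{aligned}
$$

The last term is $O(p/c^2)=o(n)$. The same identity for $\tilde{\mathbf H}$ proves the first claim. Theorem 2, (14) and Jensen's inequality then give the second. The third follows from $\|\hat{\mathbf H}-\mathbf H\|\ge\max_i|\hat\tau_i-\mathbf v_i^\top\mathbf H\mathbf v_i|$.

For the final claim, let a fraction $k^{-2}$ of the eigenvalues be $k$ times as large as the others. As $k\to\infty$, we have $m_2\to2$ and $\beta\sim k/4$. The lower bound for R-NL is then asymptotic to $k^2/8$, whereas the other two losses are at most $k+o(1)$. ∎

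The Frobenius differences are of order $n$, while each squared loss is of order $p$. By the first formula, order $n$ is also all that nonlinear shrinkage gains from the data in this regime.

Table 2 evaluates the threshold. For the autoregressive matrix with entries $r^{|i-j|}$, Szegő's theorem gives the limits

$$
m_2=\frac{1+r^2}{1-r^2},\qquad m_3=\frac{1+4r^2+r^4}{(1-r^2)^2},\qquad\beta=\frac{2r^2}{(1+r^2)^2}.
$$

The quantity $1+\beta$ is multiplicative under Kronecker products.

**Table 2: Limiting factor by which R-NL overstates variances in the span of the data**

| Dispersion matrix, up to scale | $\beta$ | Factor |
|---|---|---|
| Eigenvalues 1, 3, 10 in proportions 20%, 40%, 40% | 0.16 | 1 |
| Autoregressive, $r=0.7$ | 0.44 | 1 |
| Separable autoregressive field on a square grid, $r=0.7$ | 1.08 | 1.16 |
| Separable autoregressive field on a cubic grid, $r=0.7$ | 1.99 | 3.98 |
| Eigenvalues 1, 10 in proportions 99%, 1% | 2.02 | 4.10 |

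The first two rows are the designs (I′) and (A) of Hediger et al. (2023), and both lie below the threshold. The two-dimensional version of (A) already lies above it.

The proofs also identify a remedy. They use the first shrinkage step only through (7). Suppose that $\boldsymbol\Lambda_0$ is instead the spectrum of the linear shrinkage matrix $(F(\mathbf 1)+\kappa\mathbf I)/(1+\kappa)$, for a fixed $\kappa>0$. Then (7) holds with $1/(1+\kappa)<1$ in place of $\beta$. With QIS kept in the last step, Theorem 2 then holds with factor one for every $\mathbf H$ satisfying Assumption 1, from the original starting value.

## 5 Conclusion

Eigenvalues that are optimal for estimating $\mathbf H$ can be unsuitable inside Tyler's likelihood. For large concentration ratios, the transition occurs at

$$
\operatorname{Tr}(\mathbf H)\operatorname{Tr}(\mathbf H^3)=2\operatorname{Tr}(\mathbf H^2)^2.
$$

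Above it, every local optimum gives semicircular weights to identically distributed observations, and R-NL overstates the variances in their span by $\beta^2$. This happens for every radial distribution, including the Gaussian one.

Three questions remain open. First, we give no numerical value of $p/n$ at which the effect begins. Second, for $\beta>1$ we have not excluded that the iteration started from exactly equal weights stalls at a saddle point, in which case it would not be solving (1). Third, our analysis does not cover pervasive factors or the correlation-based variant R-C-NL.
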